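# Optimal convergence orders of augmented Lagrangian methods for contact problems with rough and smooth obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the first-order augmented Lagrangian method for frictionless contact in linear elasticity converges in function space. The energy error is estimated in terms of the sum $T_l$ of the first $l$ penalty parameters. Suppose that the gap function, the boundary normal, the elasticity tensor and the tractions near the contact zone are Hölder continuous with exponent $\alpha<1$. Then the error is $O(T_l^{-\alpha/2})$ for arbitrary positive parameters, although the multiplier may be a singular measure. The same order holds for the regularized problems used in path-following. For a smooth, homogeneous, isotropic body with smooth loads and a $C^{1,\alpha}$ gap function, we obtain every order below $1/2+\alpha$, and hence every order below $3/2$ for $C^2$ gaps. This second result requires that contact stays away from the edge of the potential contact zone, that the initial multiplier is Lipschitz, and that $T_l$ grows at most geometrically. Neither result assumes strict complementarity or any regularity of the free boundary. Examples show that none of the exponents can be raised.

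*MSC:* 49M15; 74M15; 49M37; 65K15

*Keywords:* Contact problems; Augmented Lagrangians; Path-following; Convergence rates; Rough obstacles

## 1. Introduction

The contact (or Signorini) problem describes an elastic body pressed against a rigid obstacle, where the area of contact is one of the unknowns [10]. In function space it is often solved through a sequence of regularized problems, each of which can be treated by a semismooth Newton method. Stadler [19] studies two strategies of this kind. He proves that the regularized solutions converge as the penalty parameter $\gamma$ tends to infinity [19, Theorem 1]. He also proves that the augmented Lagrangian method converges for nondecreasing parameters, under a condition that makes the multiplier square integrable [19, Theorem 4]. Neither theorem gives a rate.

In this paper, we determine the rates from the smoothness of the data. The table lists the order $r$ in the energy error bound $O(T_l^{-r})$, where $T_l=\gamma^1+\dots+\gamma^l$. The conditions $(\mathrm H_\alpha)$, (S) and (A) are stated in Section 2. The last two rows also need a Lipschitz initial multiplier and at most geometric growth of $T_l$.

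| Gap function | Assumptions | Order |
|---|---|---|
| $C^{0,\alpha}$, $0<\alpha<1$ | $(\mathrm H_\alpha)$ | $\alpha/2$ |
| Lipschitz | $(\mathrm H_1)$ | $1/2$, up to a logarithm |
| $C^{1,\alpha}$, $0<\alpha<1$ | (S), (A) | any $r<1/2+\alpha$ |
| $C^2$ or smoother | (S), (A) | any $r<3/2$ |

The first row concerns rough surfaces. There the contact set can be a fractal and the multiplier need not be a function. Linear interpolation theory would only suggest the order $\alpha-1/2$, and nothing for $\alpha\le1/2$. The better order $\alpha/2$ comes from the sign of the multiplier. It agrees with the scaling laws proposed for rough contact in [13], which we do not use. The last two rows hold for contact sets of any shape. For $\alpha>1/2$ they exceed the order one at which pure penalization saturates.

Let us relate these results to earlier work. The augmented Lagrangian method is a proximal point method for the dual problem [8,14]. Güler's estimate [4] therefore gives convergence for $T_l\to\infty$, and the order $1/2$ if the multiplier is in $L^2$. For the penalty method, Chouly and Hild [2] obtain the order $1/2+s$, $0<s\le1/2$, assuming that the displacement is in $H^{3/2+s}$. The path-value function is taken from [6]. For state constrained control, path estimates that exploit Hölder continuity and $L^1$-bounds on multipliers are given in [7]. Rates for a Bregman proximal method for the obstacle problem, under structural assumptions on the free boundary, are derived in [9].

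Our proofs use Savaré's local translations [17], applied here to the multiplier. We also use Schumann's reduction of the Lamé system to a scalar boundary operator [18,16], and the regularity theory for thin obstacles [1,3,15,21].

The paper is organized as follows. Section 2 states the problem and the assumptions. Section 3 treats the regularized problems, and Section 4 the augmented Lagrangian method. Section 5 shows that the exponents are optimal. The longer proofs are given in the appendices.

## 2. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. The body is clamped on a nonempty open set $\Gamma_d\subset\Gamma$. The zone of possible contact $\Gamma_c\subset\Gamma$ is open and nonempty, has Lipschitz relative boundary, and satisfies $\overline{\Gamma_c}\cap\overline{\Gamma_d}=\emptyset$. We set
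$$\mathbf Y=\{z\in H^1(\Omega)^n: z=0\text{ on }\Gamma_d\},\qquad \tau_Nz=z\cdot\nu,$$
$$a(y,z)=\int_\Omega\mathbb C\,\epsilon(y):\epsilon(z)\,dx,\qquad L(z)=\int_\Omega f\cdot z\,dx+\int_\Gamma t\cdot z\,ds.$$
Here $\epsilon$ is the symmetric gradient, and $\mathbb C$ is bounded, symmetric and uniformly positive definite. The loads $f$ and $t$ are square integrable, with $t=0$ on $\Gamma_c$. By Korn's inequality, $\|z\|_a=a(z,z)^{1/2}$ is equivalent to the $H^1$-norm on $\mathbf Y$.

For a gap function $d\in L^2(\Gamma_c)$, the contact problem is
$$\min\ J(y):=\tfrac12a(y,y)-L(y)\quad\text{over }y\in\mathbf Y\text{ with }\tau_Ny\le d\text{ a.e. on }\Gamma_c.\tag{P}$$
We assume that the admissible set is nonempty. The unique solution is denoted by $\bar y$, and $\bar g=d-\tau_N\bar y\ge0$ is the remaining gap. We use the following conditions, where $0<\alpha\le1$.

- $(\mathrm H_\alpha)$ The boundary $\Gamma$ is of class $C^{1,\alpha}$, the functions $\mathbb C$ and $d$ are of class $C^{0,\alpha}$, and $t$ is $C^{0,\alpha}$ near $\overline{\Gamma_c}$.
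- (S) The boundary $\Gamma$ is $C^\infty$, the material is homogeneous and isotropic, and $f,t$ are $C^\infty$ near $\overline{\Gamma_c}$.
- (A) There is $c>0$ such that $\bar g\ge c$ a.e. on $\Gamma_c$ near $\partial\Gamma_c$.

Condition (A) is a slightly stricter form of the assumption in [19, Theorem 4], since it also excludes a gap that closes on $\partial\Gamma_c$.

We write $(\cdot,\cdot)$ for the product in $L^2(\Gamma)$ and $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$. Multipliers are extended by zero outside $\Gamma_c$, and $K$ is the cone of nonnegative functions in $L^2(\Gamma_c)$. For $\mu\in L^2(\Gamma_c)$, let $y(\mu)\in\mathbf Y$ solve
$$a(y,z)-L(z)+(\mu,\tau_Nz)=0\quad\text{for all }z\in\mathbf Y.$$
We put
$$g(\mu)=d-\tau_Ny(\mu),\qquad \|\mu\|_*=\sup_{z\ne0}\frac{(\mu,\tau_Nz)}{\|z\|_a},$$
so that $\|y(\mu)-y(\mu')\|_a=\|\mu-\mu'\|_*$. The duality gap is
$$G(\mu):=J(\bar y)+\max_{z\in\mathbf Y}\{-J(z)+(\mu,d-\tau_Nz)\}.\tag{1}$$
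The maximum is attained at $y(\mu)$. Expanding the quadratic functional gives
$$G(\mu)=G(0)+(\mu,g(0))+\tfrac12\|\mu\|_*^2=\tfrac12\|y(\mu)-\bar y\|_a^2+(\mu,\bar g).\tag{2}$$
Thus $G$ is convex with gradient $g(\mu)$, and on $K$ it bounds one half of the squared energy error.

## 3. The regularized problems and their path-value function

For $\hat\lambda\in L^2(\Gamma_c)$ and $\gamma>0$, the regularized problem of [19] is
$$\min_{y\in\mathbf Y}\ J(y)+\frac1{2\gamma}\|\max(0,\hat\lambda+\gamma(\tau_Ny-d))\|_{L^2(\Gamma_c)}^2.\tag{$\mathrm P_\gamma$}$$
Its solution is $y_\gamma=y(\lambda_\gamma)$, where $\lambda_\gamma=\max(0,\hat\lambda-\gamma g(\lambda_\gamma))$. Equivalently,
$$\lambda_\gamma\ \text{ minimizes }\ G(\mu)+\frac1{2\gamma}\|\mu-\hat\lambda\|_0^2\ \text{ over }K.\tag{3}$$

For $\hat\lambda=0$, the optimal value $V(\gamma)$ of $(\mathrm P_\gamma)$ is the path-value function. Inserting $y_\gamma$ into (1) yields
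$$W(\gamma):=J(\bar y)-V(\gamma)=\min_{\mu\in K}\Big\{G(\mu)+\frac1{2\gamma}\|\mu\|_0^2\Big\}.\tag{4}$$
Since $V(\gamma)\le J(\bar y)$, the family $y_\gamma$ is bounded and its weak cluster points for $\gamma\to\infty$ are admissible. Lower semicontinuity then shows that $W(\gamma)\to0$.

The next theorem quantifies this limit; its proof is given in Appendix A. We write
$$\rho_\alpha(\gamma)=\gamma^{-\alpha}\quad(0<\alpha<1),\qquad\rho_1(\gamma)=\gamma^{-1}\log\gamma.$$

**Theorem 1.** *Let $(\mathrm H_\alpha)$ hold for some $\alpha\in(0,1]$. Then $W(\gamma)\le C\rho_\alpha(\gamma)$ for $\gamma\ge2$. Moreover, for every $\hat\lambda\in L^2(\Gamma_c)$,*
$$\|y_\gamma-\bar y\|_a^2\le C\rho_\alpha(\gamma)+2\gamma^{-1}\|\hat\lambda\|_0^2\qquad(\gamma\ge2).$$

Note that for $\alpha<1$ the boundary may be less regular than the $C^{1,1}$-boundary in [19], and $d$ need not belong to $H^{1/2}(\Gamma_c)$.

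Regardless of the smoothness of the data, pure penalization cannot exceed the order one. Indeed, for $\hat\lambda=0$ we have $\|\lambda_\gamma\|_0\le C\gamma\|y_\gamma-\bar y\|_a$. The left-hand side stays away from zero as $\gamma\to\infty$, unless $\bar y=y(0)$.

## 4. Convergence orders for the augmented Lagrangian method

We consider the method of [19, Section 4.1], without requiring monotone parameters.

**Algorithm (ALM).**

1. Choose $\lambda^0\in L^2(\Gamma_c)$ and set $l:=1$.
2. Choose $\gamma^l>0$ and solve $(\mathrm P_\gamma)$ with $\gamma=\gamma^l$ and $\hat\lambda=\lambda^{l-1}$. This gives $y^l=y(\lambda^l)$ with $\lambda^l=\max(0,\lambda^{l-1}-\gamma^lg(\lambda^l))$.
3. Increase $l$ by one and return to Step 2.

We set $T_0=0$ and $T_l=\gamma^1+\dots+\gamma^l$. The following inequality is due to Güler [4].

**Lemma 2.** *For $0\le j<l$ and $\mu\in K$,*
$$2(T_l-T_j)\big(G(\lambda^l)-G(\mu)\big)+\|\lambda^l-\mu\|_0^2\le\|\lambda^j-\mu\|_0^2.\tag{5}$$

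*Proof.* By (3) and convexity,
$$2\gamma^i\big(G(\lambda^i)-G(\mu)\big)\le\|\lambda^{i-1}-\mu\|_0^2-\|\lambda^i-\mu\|_0^2.$$
The choice $\mu=\lambda^{i-1}$ shows that $G(\lambda^1)\ge G(\lambda^2)\ge\cdots$. Now sum over $j<i\le l$. ∎

Take $j=0$, and let $\mu$ be the minimizer in (4) for $\gamma=T_l$. Since $G\ge0$ on $K$, we obtain
$$G(\lambda^l)\le2W(T_l)+\frac{\|\lambda^0\|_0^2}{T_l},\qquad\|\lambda^l\|_0^2\le C\big(T_lW(T_l)+\|\lambda^0\|_0^2\big).\tag{6}$$
In particular, $y^l\to\bar y$ whenever $T_l\to\infty$, under the standing assumptions alone.

### 4.1. Hölder continuous data

Combining (2), (6) and Theorem 1 gives our first main result.

**Theorem 3.** *Let $(\mathrm H_\alpha)$ hold for some $\alpha\in(0,1]$. For every $\lambda^0\in L^2(\Gamma_c)$ and all positive parameters,*
$$\|y^l-\bar y\|_a^2+T_l^{-1}\|\lambda^l\|_0^2\le C\rho_\alpha(T_l)\qquad\text{whenever }T_l\ge2.$$
*The constant depends only on the problem and on $\|\lambda^0\|_0$.*

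The contact forces $(\lambda^l,\tau_N\,\cdot)$ converge in $\mathbf Y^*$ at the same rate as the displacements. If $\Gamma$ is $C^{1,1}$, then $\|\cdot\|_*$ is equivalent to $\|\cdot\|_{-1/2}$ on $L^2(\Gamma_c)$. In that case $\lambda^l$ and $\lambda_\gamma$ converge strongly in $H^{-1/2}(\Gamma)$ to the multiplier $\bar\lambda\ge0$, and $\bar y=y(\bar\lambda)$. Condition (A) is not needed for any of this.

### 4.2. Smooth bodies

We now assume (S) and pass to an operator on the closed manifold $\Gamma$. Let $S_0$ map a pressure supported away from $\overline{\Gamma_d}$ to the inward normal displacement that it causes. Away from $\overline{\Gamma_d}$, this is a classical pseudodifferential operator with principal symbol $c_0|\xi|^{-1}$, where $c_0>0$ is the half-space compliance [18,16].

Choose smooth functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=1$ near $\overline{\Gamma_c}$ and $\chi_1=0$ near $\overline{\Gamma_d}$. With the Laplace–Beltrami operator $\Delta$ of $\Gamma$, put
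$$S=\chi_1S_0\chi_1+c_0\chi_2(1-\Delta)^{-1/2}\chi_2.$$
Then $S$ is self-adjoint with principal symbol $c_0|\xi|^{-1}$, and $\langle S\mu,\mu\rangle\asymp\|\mu\|_{-1/2}^2$. For multipliers $\mu$ we have
$$g(\mu)=b+S\mu\ \text{ on }\Gamma_c,\qquad b:=g(0).$$
We use the standard Sobolev and Hölder mapping properties of such operators [20].

The kernel of $S$ is smooth off the diagonal. Near the diagonal it is asymptotic to a positive multiple of $|x-x'|^{2-n}$, or of $-\log|x-x'|$ if $n=2$. It is therefore bounded below, and
$$S\mu\ge-C\|\mu\|_{L^1}\quad\text{for }\mu\ge0.\tag{7}$$

Let (A) hold and let $d\in C^{1,\alpha}(\overline{\Gamma_c})$, $0<\alpha<1$. By (2) and (4), $(\lambda_\gamma,\bar g)\to0$ for $\hat\lambda=0$. Hence $\bar\lambda$ has compact support in $\Gamma_c$, and $\bar g$ is $C^{1,\alpha}$ near $\partial\Gamma_c$. We extend $\bar g$ outside $\Gamma_c$ as a positive $C^{1,\alpha}$-function, and extend $b$ by $b=\bar g-S\bar\lambda$. Then $b\in C^{1,\alpha}(\Gamma)$, and on all of $\Gamma$
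$$\bar g=b+S\bar\lambda\ge0,\qquad\bar\lambda\ge0,\qquad\langle\bar\lambda,\bar g\rangle=0.\tag{8}$$

The following auxiliary result is proved in Appendix B. For smooth data, the classical theory [11] provides only $s\le1/2$.

**Proposition 4.** *Let (S) and (A) hold, and let $d\in C^{1,\alpha}(\overline{\Gamma_c})$ with $0<\alpha<1$. Then $\bar\lambda$ is continuous, and $\bar\lambda\in H^s(\Gamma)$, $\bar g\in H^{1+s}(\Gamma)$ for all $s<\alpha$.*

For our second main result we require that
$$\lambda^0\text{ is Lipschitz},\qquad T_l\to\infty,\qquad\gamma^{l+1}\le\kappa T_l\ \text{ for some }\kappa\text{ and all }l\ge1.\tag{9}$$
Constant and geometrically increasing parameters are admissible. The proof is given in Appendix C.

**Theorem 5.** *Let (S), (A) and (9) hold, and let $d\in C^{1,\alpha}(\overline{\Gamma_c})$ with $0<\alpha<1$. For every $s\in(0,\alpha)$ there is $C$, independent of $l$, such that*
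$$\|y^l-\bar y\|_a+\|\lambda^l-\bar\lambda\|_{-1/2}\le CT_l^{-1/2-s},\qquad\|\lambda^l-\bar\lambda\|_0\le CT_l^{-s}.$$
*In particular, if $d\in C^2(\overline{\Gamma_c})$, the energy error is $O(T_l^{-r})$ for every $r<3/2$.*

Let us comment on the role of the multiplier update. For $C^2$ gaps and a fixed parameter $\gamma$, the error is $O(l^{-r})$ for every $r<3/2$. Pure penalization with the growing parameters $T_l=l\gamma$ achieves at best $O(l^{-1})$. We do not prove Theorem 5 for the endpoint $s=\alpha$, nor do we decide whether the logarithm in $\rho_1$ is needed for the energy error.

## 5. Examples

The next theorem shows that the exponents are optimal and that (A) cannot be dropped from Theorem 5.

**Theorem 6.** *In every dimension $n\ge2$ and for every $\alpha\in(0,1)$, there are problems satisfying (S) with the following properties.*

1. *$d\in C^{0,\alpha}$, (A) holds, and for every $\lambda^0$ and all positive parameters, $\|y^l-\bar y\|_a\ge cT_l^{-\alpha/2}$ whenever $T_l\ge2$.*
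2. *$d\in C^{1,\alpha}$, (A) holds, and the error is not $O(T_l^{-r})$ for any $r>1/2+\alpha$.*
3. *$d\in C^\infty$, (A) holds, and the error is not $O(T_l^{-r})$ for any $r>3/2$.*
4. *$d\in C^\infty$, (A) fails, and the error is not $O(T_l^{-r})$ for any $r>1/2$.*

*Statements 2–4 refer to every run of (ALM) that satisfies (9).*

The four examples below prove the theorem. In each we take zero loads and choose $\bar\lambda$ in the $H^{-1/2}$-closure of $K$. We then choose a continuous $\bar g\in H^{1/2}$, $\bar g\ge0$, that vanishes on $\operatorname{supp}\bar\lambda$, and set $d=\bar g-S\bar\lambda$. With these data, $y(\bar\lambda)$ satisfies the variational inequality for (P).

If $d\ge0$ is desired, choose smooth loads for which $\tau_Ny(0)$ is a large constant on $\Gamma_c$, and add this constant to $d$. This changes neither the multipliers nor the errors. We write $e_l=\lambda^l-\bar\lambda$, so that $\|y^l-\bar y\|_a\asymp\|e_l\|_{-1/2}$.

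**Example 1 (a fractal contact set).** In a chart of $\Gamma_c$, take a self-similar Cantor set $E$ of dimension $n-2+\alpha$. Let $\bar\lambda$ be its natural probability measure, and let $\bar g=\operatorname{dist}(\cdot,E)$.

Balls of radius $h$ have $\bar\lambda$-measure at most $Ch^{n-2+\alpha}$. The Littlewood–Paley piece of $\bar\lambda$ at frequency $N$ is therefore $O(N^{1-\alpha})$ in $L^\infty$ and $O(1)$ in $L^1$. Hence $\bar\lambda\in H^{-1/2}$ and $S\bar\lambda\in C^{0,\alpha}$.

The function $\phi=\max(0,1-\bar g/h)$ is supported in a set of measure $O(h^{1-\alpha})$, so
$$\|\phi\|_0^2\le Ch^{1-\alpha},\qquad\|\phi\|_{1/2}^2\le C\|\phi\|_0\|\phi\|_1\le Ch^{-\alpha}.$$
Theorem 3 gives $(\lambda^l,\phi)\le C(hT_l)^{(1-\alpha)/2}$. This is at most $1/2$ for $h=\varepsilon/T_l$ with a small fixed $\varepsilon$. Since $\langle\bar\lambda,\phi\rangle=1$, we obtain $\|e_l\|_{-1/2}\ge ch^{\alpha/2}$. The case $l=1$ shows that Theorem 1 is sharp for $\alpha<1$ as well.

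The remaining examples use an inverse estimate. Let (9) hold, and suppose that $\|e_l\|_{-1/2}\le CT_l^{-r}$ and $\|\lambda^l\|_p\le CT_l^q$ for large $l$, with $p,q,r>0$. The piece of $\bar\lambda$ at frequency $N$ then has $L^2$-norm at most $C(N^{1/2}T_l^{-r}+N^{-p}T_l^q)$. By (9) we can choose $T_l\asymp N^{(p+1/2)/(r+q)}$. It follows that
$$\bar\lambda\in H^\sigma(\Gamma)\quad\text{for all }\sigma<\frac{r(p+1/2)}{r+q}-\frac12.\tag{10}$$

**Example 2 (a Hölder continuous pressure).** In a chart of $\Gamma_c$, let $\bar\lambda$ be a nonnegative cutoff function times $C+\sum_k2^{-k\alpha}\cos(2^kx_1)$, with $C$ large. Let $\bar g$ be smooth and positive near $\partial\Gamma_c$. Then $d\in C^{1,\alpha}$, and $\bar\lambda\notin H^\sigma$ for $\sigma>\alpha$.

By (C.5) below, we may take $p=1$ and $q=1-s$ in (10), for any $s<\alpha$. If the order were $r>1/2+\alpha$, the bound in (10) would exceed $\alpha$ for $s$ close to $\alpha$. This is a contradiction.

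For the last two examples, let $\Gamma$ contain a flat patch. On this patch, comparison with the half-space solution shows that $S-c_0I$ has a smooth kernel. Here $I=(-\Delta)^{-1/2}$ is the Riesz potential on $\mathbb R^{n-1}$, or the logarithmic potential if $n=2$.

The function $p_a=(a^2-|x|^2)^{-1/2}\chi_{\{|x|<a\}}$ is a multiple of the equilibrium distribution of the flat ball [12]. By scaling,
$$Ip_a(x)=c_a-\psi(|x|/a),$$
where $\psi\ge0$ vanishes on $[0,1]$ and grows at most logarithmically.

**Example 3 (Hertzian contact).** Let $\Gamma_c$ contain a closed flat ball of radius $R$, and put
$$\bar\lambda=\int_0^Ra\,p_a\,da=(R^2-|x|^2)_+^{1/2}.$$
The integral $\int_0^{|x|}a\,\psi(|x|/a)\,da$ is a multiple of $|x|^2$. Hence $I\bar\lambda\ge P$ for a quadratic polynomial $P$, with equality on the ball. Take $\bar g=\zeta c_0(I\bar\lambda-P)+1-\zeta$, where $\zeta$ is a cutoff function in the flat part of $\Gamma_c$ that equals one near the ball. Then $d$ is smooth, (A) holds, and $\bar\lambda\notin H^1$.

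Suppose that the order is $r>3/2$. For $1/2<s<1$, the errors $e_l$ are bounded in $H^s$ for large $l$, by (C.5). Interpolation gives
$$\|e_l\|_{1-s}\le CT_l^{-r(2s-1)/(s+1/2)}.$$
For $s$ close to one, the decay exponent exceeds one, so the series of $\gamma^l\|e_l\|_{1-s}$ converges. By (C.1) and (C.3), the iterates are then bounded in $H^1$. This gives $\bar\lambda\in H^1$, a contradiction.

**Example 4 (a flat punch).** Let $\Gamma_c$ be a ball of radius $R$ whose closure lies in the interior of the flat patch. Take $\bar\lambda=p_R$ and $\bar g=0$. Then $d$ is smooth on $\overline{\Gamma_c}$, and $\bar\lambda\notin L^2$.

Theorem 3 gives $\|\lambda^l\|_0\le C(\log T_l)^{1/2}$. From Step 2 of (ALM),
$$\|\lambda^l\|_{H^1(\Gamma_c)}\le\|\lambda^{l-1}\|_{H^1(\Gamma_c)}+C\gamma^l(1+\|\lambda^l\|_0).$$
Summing, interpolating and extending by zero, we find $\|\lambda^l\|_{1/4}\le CT_l^{1/4+\varepsilon}$ for every $\varepsilon>0$. An order $r>1/2$ would thus imply $\bar\lambda\in L^2$ by (10). ∎

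## Appendix A. Proof of Theorem 1

Until the last step we take $\hat\lambda=0$ and write $\lambda=\lambda_\gamma$. Constants are independent of $\gamma\ge2$ and of the shift $h$ introduced below.

*Step 1: use of the sign.* Since $\nu$ is continuous, there is a smooth field $w_0$ that vanishes near $\Gamma_d$ and satisfies $w_0\cdot\nu\ge1$ on $\overline{\Gamma_c}$. Testing with $|\phi|w_0$ gives
$$(\mu,|\phi|)\le C\|\mu\|_*\|\phi\|_{H^1(\Omega)}\quad\text{for }\mu\in K,\ \phi\in H^1(\Omega).\tag{A.1}$$
As $d$ is bounded, (2) and (A.1) imply $G(\mu)\ge\frac12\|\mu\|_*^2-C\|\mu\|_*$ on $K$. Comparing $\lambda$ with $0$ in (3), we obtain
$$\|\lambda\|_*^2+\gamma^{-1}\|\lambda\|_0^2\le C.\tag{A.2}$$

*Step 2: local shifts.* Fix a point of $\overline{\Gamma_c}$. Choose a neighborhood that avoids $\overline{\Gamma_d}$, on which $t$ is Hölder continuous, and on which a $C^{1,\alpha}$-chart $\Psi$ maps $\Omega$ locally to the upper half-space.

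Since $\partial\Gamma_c$ is Lipschitz, there are $n-1$ linearly independent vectors $e\in\mathbb R^{n-1}\times\{0\}$ such that the maps
$$\theta_h(x)=\Psi^{-1}(\Psi(x)+he),\qquad0<h\le h_0,$$
send nearby points of $\Gamma_c$ into $\Gamma_c$. They preserve $\Omega$ and $\Gamma$ locally and satisfy
$$|\theta_h-\mathrm{id}|\le Ch,\qquad|D\theta_h-\mathrm{Id}|\le Ch^\alpha.$$
With a smooth cutoff function $0\le\zeta\le1$ of sufficiently small support, define as in [17]
$$R_h\phi=(1-\zeta)\phi+\zeta\,\phi\circ\theta_h.$$
For $\phi\in L^2(\Gamma)$ and $z\in\mathbf Y$ we claim that
$$\|R_h\phi\|_0^2\le(1+Ch^\alpha)\|\phi\|_0^2,\qquad J(R_hz)\le J(z)+Ch^\alpha(1+\|z\|_a^2).\tag{A.3}$$

The first estimate follows from convexity and a change of variables, whose Jacobian is $1+O(h^\alpha)$. For the second, note that
$$\|\epsilon(R_hz)-R_h\epsilon(z)\|_{L^2(\Omega)}\le Ch^\alpha\|z\|_a.$$
Convexity of the energy density, the Hölder continuity of $\mathbb C$ and a change of variables now give $a(R_hz,R_hz)\le(1+Ch^\alpha)a(z,z)$. The volume load changes by at most $Ch\|z\|_a$. The surface load changes by at most $Ch^\alpha\|z\|_a$, as one sees by moving the shift onto $\zeta t$. This proves (A.3).

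*Step 3: shifting the multiplier.* Let $\mu=R_h^*\lambda$, with the adjoint taken in $L^2(\Gamma)$. Then $\mu\in K$. By (A.1) and (A.2),
$$(\mu,\tau_Nw)\le(\lambda,R_h|w|)\le C\|w\|_a\quad\text{for }w\in\mathbf Y.$$
Hence $z:=y(\mu)$ satisfies $\|z\|_a\le C$.

The Hölder continuity of $d$ and $\nu$ gives, on $\Gamma_c$,
$$|R_h(d-\tau_Nz)-(d-\tau_NR_hz)|\le Ch^\alpha(1+\zeta|z\circ\theta_h|).$$
Using (1) and (A.1)–(A.3), we deduce that
$$\begin{aligned}G(\mu)&=J(\bar y)-J(z)+(\lambda,R_h(d-\tau_Nz))\\&\le J(\bar y)-J(R_hz)+(\lambda,d-\tau_NR_hz)+Ch^\alpha\le G(\lambda)+Ch^\alpha.\end{aligned}$$
Moreover, $\gamma^{-1}\|\mu\|_0^2\le\gamma^{-1}\|\lambda\|_0^2+Ch^\alpha$ by (A.2) and (A.3). Since $\lambda$ minimizes the quadratic functional (3) over the convex set $K$, it follows that
$$\|\mu-\lambda\|_*^2+\gamma^{-1}\|\mu-\lambda\|_0^2\le Ch^\alpha.\tag{A.4}$$

*Step 4: an $L^2$-bound.* Define $m\in L^2(\mathbb R^{n-1})^n$ by
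$$\int m\cdot w\,dx=(\lambda,\zeta\,\nu\cdot(w\circ\Psi)).$$
Then $\|m\|_{L^2}\asymp\|\zeta\lambda\|_0$, and $\|m\|_{H^{-1/2}}\le C$ by (A.1) and (A.2).

Given a test field $w$, choose $z\in\mathbf Y$ with trace $w\circ\Psi$ near $\operatorname{supp}\zeta$, such that $\|z\|_a\le C\|w\|_{H^{1/2}}$ and $\|z\|_{L^2(\Gamma)}\le C\|w\|_{L^2}$. For small $h$,
$$\int m\cdot(w(\cdot+he)-w)\,dx=(\mu-\lambda,\tau_Nz)+\big(\lambda,\zeta(\nu-\nu\circ\theta_h)\cdot(z\circ\theta_h)\big).$$
We estimate the first term by (A.4). For the second we use either (A.1) or the Cauchy–Schwarz inequality, together with (A.2). This gives
$$\|m(\cdot-he)-m\|_{H^{-1/2}}^2+\gamma^{-1}\|m(\cdot-he)-m\|_{L^2}^2\le Ch^\alpha.$$

For a large dyadic $N$, take $h=c/N$ with $c$ small. Since the vectors $e$ form a basis, $\sum_e|\exp(ihe\cdot\xi)-1|^2$ is bounded below on $N\le|\xi|<2N$. Plancherel's theorem therefore yields
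$$\int_{N\le|\xi|<2N}|\hat m(\xi)|^2\,d\xi\le C\min(N,\gamma)N^{-\alpha}.$$
Low frequencies are controlled by $\|m\|_{H^{-1/2}}$. Summing over $N$ and over a finite cover of $\overline{\Gamma_c}$, we obtain
$$\|\lambda_\gamma\|_0^2\le C\gamma\rho_\alpha(\gamma).\tag{A.5}$$

*Step 5: conclusion.* Inserting $\lambda_{2\gamma}$ into (4) and using (A.5) shows that
$$W(\gamma)-W(2\gamma)\le\frac1{4\gamma}\|\lambda_{2\gamma}\|_0^2\le C\rho_\alpha(\gamma).$$
We sum over the parameters $2^k\gamma$ and use $W\to0$. This gives $W(\gamma)\le C\rho_\alpha(\gamma)$. The estimate for general $\hat\lambda$ follows from (2) and from (6) with $l=1$. ∎

## Appendix B. Proof of Proposition 4

We write $B_r^+(x)=B_r(x)\times[0,r)$ for $x\in\mathbb R^{n-1}$. A solution of the thin obstacle problem with obstacle $\varphi$ is a harmonic function $U$ in such a cylinder that satisfies, weakly on $\{x_n=0\}$,
$$U\ge\varphi,\qquad\partial_nU\le0,\qquad(U-\varphi)\,\partial_nU=0.$$
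Harmonicity refers to a smooth product metric. We use three known results.

- (T1) [15,21] If $\varphi\in C^{1,\alpha}$, then for some $\beta>0$, on smaller cylinders and up to $\{x_n=0\}$,
$$\|U\|_{C^{1,\beta}}\le C\big(\|U\|_{L^\infty(B_1^+)}+\|\varphi\|_{C^{1,\alpha}(B_1)}\big).$$
The constant is uniform for uniformly elliptic metrics that are bounded in $C^1$.
- (T2) [1] For a constant metric and $\varphi=0$, solutions are locally $C^{1,1/2}$ up to $\{x_n=0\}$.
- (T3) [3, Theorem 1.1] In the same case, the relative boundary of the coincidence set has locally finite $(n-2)$-dimensional measure.

*Step 1: reduction to a thin obstacle problem.* Let $\Lambda=(-\Delta)^{1/2}$. Then $\Lambda S=c_0+Q$ with $Q$ of order $-1$.

Let $\mu_\gamma$ minimize $\frac12\langle S\mu,\mu\rangle+(b,\mu)+\frac1{2\gamma}\|\mu\|_0^2$ over the nonnegative functions in $L^2(\Gamma)$. By (8) and density, $\mu_\gamma\to\bar\lambda$ in $H^{-1/2}$. Moreover, $\mu_\gamma=\gamma\max(0,-w)$ with $w=b+S\mu_\gamma$. Iterating this identity shows that $\mu_\gamma$ is bounded for each fixed $\gamma$.

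Since $-\Lambda$ generates a symmetric Markov semigroup, $(\Lambda w,\mu_\gamma^{p-1})\le0$ for $2\le p<\infty$. This gives the Lewy–Stampacchia type bound
$$c_0\|\mu_\gamma\|_{L^p}\le\|\Lambda b\|_{L^p}+\|Q\mu_\gamma\|_{L^p}.$$
Starting from $p=2$ and using $Q:L^p\to W^{1,p}$, we obtain bounds that are uniform in $\gamma$. Hence $\bar\lambda\in L^p$ for all $p<\infty$, and $Q\bar\lambda\in C^{0,\alpha}$.

Fix $x_0\in\Gamma$. Choose $\varphi\in C^{1,\alpha}(\Gamma)$ with $\Lambda\varphi=-\Lambda b-Q\bar\lambda$ near $x_0$. This is possible after adjusting the mean values of the right-hand side away from $x_0$. Let $U$ be the bounded harmonic extension of $\bar g+\varphi$ to $\Gamma\times(0,\infty)$. Near $x_0$ we have $-\partial_nU=c_0\bar\lambda$, so by (8), $U$ solves the thin obstacle problem with obstacle $\varphi$. By (T1), $\bar\lambda$ is continuous and $\bar g$ is $C^1$.

Let $Z=\partial\{\bar g=0\}$. Away from $Z$, the function $\bar g$ is locally either zero or of class $C^{1,\alpha}$. It therefore suffices to consider $x_0\in Z$. On $Z$ we have $\bar g=0$, $\nabla\bar g=0$ and $\bar\lambda=0$.

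*Step 2: a covering property.* We use harmonic coordinates near $x_0$, in which affine functions of $x$ are harmonic. Let $\ell_x$ be the affine Taylor polynomial of $\varphi$ at $x\in Z$. Fix $0<s<\alpha'<\alpha$ and set
$$\omega(x,r)=\sup_{B_r^+(x)}|U-\ell_x|+r^{1+\alpha'},\qquad\Theta(x,r)=r^{n-3-2s}\omega(x,r)^2.$$

We claim that there are $r_0,\theta_0>0$ with the following property. For every $x\in Z$ in a fixed compact neighborhood of $x_0$ and every $r\le r_0$, there are finitely many $x_i\in Z\cap B_r(x)$ and $r_i\in[\theta_0r,r/8]$ such that
$$Z\cap B_{r/2}(x)\subset\bigcup_iB_{r_i/2}(x_i),\qquad\sum_i\Theta(x_i,r_i)\le\Theta(x,r).\tag{B.1}$$
The argument follows the compactness and covering scheme known from estimates for nodal sets, such as [5].

Suppose that the claim fails at $(x^k,r^k)$ for $\theta_0=1/k$, where $r^k\to0$. The functions
$$U_k=\frac{(U-\ell_{x^k})(x^k+r^k\,\cdot)}{\omega(x^k,r^k)}$$
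are bounded by one in $B_1^+$. Their obstacles are $O((r^k)^{\alpha-\alpha'})$ in $C^{1,\alpha}$. By (T1), a subsequence converges locally in $C^1$, up to $\{x_n=0\}$. The limit $U_\infty$ is a solution with zero obstacle and constant metric. The rescaled sets $Z$, intersected with $\overline{B_{1/2}}$, can accumulate only in the compact set
$$\mathcal N=\{x\in\overline{B_{1/2}}:U_\infty(x,0)=0,\ \nabla U_\infty(x,0)=0\}.$$

We distinguish two cases.

- If $U_\infty\not\equiv0$, put $\beta_0=\min(\alpha',1/2)$. Here $\mathcal N$ has Hausdorff dimension at most $n-2$. For its free boundary points this is (T3). In the interior of the coincidence set, $\partial_nU_\infty$ is analytic, and by Cauchy uniqueness it vanishes on no open subset. Its zeros there also have dimension at most $n-2$.
- If $U_\infty\equiv0$, put $\beta_0=\alpha'$. Here $\mathcal N$ has dimension $n-1$.

In both cases $\sigma:=n-1+2(\beta_0-s)$ exceeds the dimension of $\mathcal N$. Also, by (T2), $|U_\infty|\le C|\cdot-(p,0)|^{1+\beta_0}$ in $B_{3/4}^+$ for all $p\in\mathcal N$.

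Given $\varepsilon>0$, cover $\mathcal N$ by finitely many balls $B_{\theta_i/4}(p_i)$ with $p_i\in\mathcal N$, $\theta_i\le1/8$ and $\sum_i\theta_i^\sigma\le\varepsilon$. For large $k$ they cover the rescaled set $Z$ in $\overline{B_{1/2}}$. Discard the balls that miss this set, and choose a point of the set in each of the others. Let $x_i\in Z$ be these points in the original coordinates, and let $r_i=\theta_ir^k$. The inclusion in (B.1) then holds.

Since $|\ell_{x_i}-\ell_{x^k}|\le C(r^k)^{1+\alpha}$ on $B_{r^k}(x^k)$, we have
$$\frac{\omega(x_i,r_i)}{\omega(x^k,r^k)}\le C\theta_i^{1+\beta_0}+o(1),\qquad\sum_i\frac{\Theta(x_i,r_i)}{\Theta(x^k,r^k)}\le C\varepsilon+o(1),$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$ and large $k$ this proves (B.1), a contradiction.

*Step 3: second differences.* Decrease $r_0$ so that the neighborhood in Step 2 contains $B_{2r_0}(x_0)$. Let $0<\varrho<r_0/8$. Starting from $(x_0,r_0)$, apply (B.1) to every ball whose radius exceeds $8\varrho/\theta_0$. All centers stay in $B_{2r_0}(x_0)$. The process ends with radii $r_i\in(8\varrho,8\varrho/\theta_0]$ such that
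$$Z\cap B_{r_0/2}(x_0)\subset\bigcup_iB_{r_i/2}(x_i),\qquad\sum_i\omega(x_i,r_i)^2\le C\varrho^{3+2s-n}.\tag{B.2}$$

Write $\delta_h^2u=u(\cdot+h)-2u+u(\cdot-h)$. Let $x\in B_{r_0/32}(x_0)$ and $0<|h|<r_0/32$. Let $\varrho$ be the smallest number of the form $2^j|h|$, $j\ge0$, with $\operatorname{dist}(x,Z)\le2\varrho$. Then $B_\varrho^+(x)\subset B_{r_i}^+(x_i)$ for one of the balls in (B.2), and
$$|\delta_h^2\bar g(x)|\le C(|h|/\varrho)^2\,\omega(x_i,r_i)+C|h|^{1+\alpha}.\tag{B.3}$$

For $j=0$, this follows from $\bar g=U(\cdot,0)-\varphi$ and the definition of $\omega$. For $j\ge1$, the ball $B_\varrho(x)$ misses $Z$. Then either $\bar g=0$ on this ball, or $U-\ell_{x_i}$ has zero Neumann data on it. In the latter case, (B.3) follows from the elliptic estimate for the second derivatives of $U-\ell_{x_i}$.

Squaring (B.3), integrating and using (B.2), we find
$$\int_{B_{r_0/32}(x_0)}|\delta_h^2\bar g|^2\,dx\le C|h|^{2+2\alpha}+C|h|^4\sum_{j\ge0}(2^j|h|)^{2s-2}\le C|h|^{2+2s}.$$
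Thus $\bar g\in H^{1+s'}$ near $x_0$ for all $s'<s$. As $s<\alpha$ was arbitrary, $\bar g\in H^{1+s}(\Gamma)$ for all $s<\alpha$. Ellipticity of $S$ and the identity $S\bar\lambda=\bar g-b$ give $\bar\lambda\in H^s(\Gamma)$. ∎

## Appendix C. Proof of Theorem 5

Put $e_l=\lambda^l-\bar\lambda$ and $g^l=b+S\lambda^l=\bar g+Se_l$ on $\Gamma$. By (6), $\|e_l\|_{-1/2}\to0$. By Proposition 4, $\bar\lambda\in K$, and $G(\bar\lambda)=0$. Lemma 2 thus shows that $\|e_l\|_0$ is nonincreasing.

*Step 1: the iterates vanish near $\partial\Gamma_c$.* Choose $\zeta\in C_c^\infty(\Gamma_c)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\{\bar g=0\}$. Let $\Gamma'\subset\Gamma_c$ be a compact neighborhood of $\operatorname{supp}\zeta$.

We have $e_l=\zeta e_l+(1-\zeta)\lambda^l$ and
$$\|(1-\zeta)\lambda^l\|_{L^1}=(e_l,1-\zeta)\le C\|e_l\|_{-1/2}.$$
By (7) and the smoothness of the kernel off the diagonal,
$$g^l\ge\bar g-C\|e_l\|_{-1/2}\ge c>0\quad\text{on }\Gamma\setminus\Gamma'$$
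for large $l$.

Each $g^l$ belongs to $H^1(\Gamma)$ and is bounded below by (7). By induction, $\lambda^l\in H^1(\Gamma_c)\cap L^\infty$ for every $l$. For large $l$ we have $\lambda^l\le\max(0,\lambda^{l-1}-c\gamma^l)$ outside $\Gamma'$. Since $T_l\to\infty$, there is $l_0$ such that $\lambda^l=0$ outside $\Gamma'$ for $l\ge l_0$.

For $l>l_0$, the identity $\lambda^l=\max(0,\lambda^{l-1}-\gamma^lg^l)$ therefore holds on all of $\Gamma$, between functions in $H^1(\Gamma)$. Differentiating it and multiplying by $\nabla\lambda^l$ gives
$$\|\nabla\lambda^l\|_0^2\le\|\nabla\lambda^{l-1}\|_0^2-2\gamma^l(\nabla\lambda^l,\nabla g^l).\tag{C.1}$$

*Step 2: growth in $H^1$.* The operator $-\Delta S$ has principal symbol $c_0|\xi|$. By Gårding's inequality,
$$\langle-\Delta S\mu,\mu\rangle\ge c\|\mu\|_{1/2}^2-C\|\mu\|_{-1/2}^2.$$
Fix $l_1>l_0$ and put $A=\max_{1\le l\le l_1}T_l^s\|e_l\|_0$. We show, with constants independent of $l_1$, that
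$$\|\lambda^l\|_1\le C(1+A^\vartheta)T_l^{1-s}\quad(l_0<l\le l_1),\qquad\vartheta=\max\Big(0,1-\frac1{2s}\Big)<1.\tag{C.2}$$

First let $s\le1/2$. We use $b\in H^{1+s}$, the inequality $\|\mu\|_{1-s}\le\|\mu\|_{1/2}^{2s}\|\mu\|_1^{1-2s}$ and Young's inequality to obtain
$$-(\nabla\lambda^l,\nabla g^l)\le-c\|\lambda^l\|_{1/2}^2+C+C\|\lambda^l\|_{1-s}\le C+C\|\lambda^l\|_1^{(1-2s)/(1-s)}.$$
By (C.1), the number $B=\max_{l_0\le i\le l}\|\lambda^i\|_1$ satisfies
$$B^2\le C+CT_l\big(1+B^{(1-2s)/(1-s)}\big).$$
Hence $B\le CT_l^{1-s}$.

Now let $s>1/2$. In this case complementarity yields the cancellation
$$\langle\Delta\bar g,\bar\lambda\rangle=0.$$
Indeed, $\Delta\bar g\in H^{s-1}\subset H^{-s}$ vanishes on the open set $\{\bar\lambda>0\}$. The functions $\max(0,\bar\lambda-\varepsilon)$ have compact support in that set. They are bounded in $H^s$ and converge weakly to $\bar\lambda$ as $\varepsilon\to0$.

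We can therefore write
$$(\nabla\lambda^l,\nabla g^l)=\langle-\Delta Se_l,e_l\rangle+\langle-\Delta\bar g,e_l\rangle+\langle-\Delta Se_l,\bar\lambda\rangle.$$
By Proposition 4, the last two terms are bounded by $C\|e_l\|_{1-s}$. The same bound holds for $\|e_l\|_{-1/2}^2$. Using $\|e_l\|_{1-s}\le\|e_l\|_{1/2}^{2-2s}\|e_l\|_0^{2s-1}$ and Young's inequality, we get
$$-(\nabla\lambda^l,\nabla g^l)\le-c\|e_l\|_{1/2}^2+C\|e_l\|_{1-s}\le C\|e_l\|_0^{2-1/s}.\tag{C.3}$$
The right-hand side is at most $CA^{2\vartheta}T_l^{1-2s}$. Moreover,
$$\sum_{i\le l}\gamma^iT_i^{1-2s}\le\int_0^{T_l}\tau^{1-2s}\,d\tau=CT_l^{2-2s}.$$
Summing (C.1) proves (C.2).

*Step 3: closing the estimate.* For $l\le l_1$ with $T_l\ge2T_1$, let $j$ be the largest index with $T_j\le T_l/2$. By (9), $T_j\ge T_l/(2+2\kappa)$. Lemma 2 with $\mu=\bar\lambda$ and (2) give
$$\|e_l\|_{-1/2}\le CT_l^{-1/2}\|e_j\|_0\le CAT_l^{-1/2-s}.\tag{C.4}$$

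Split $e_l$ at a frequency $N\ge1$, using the eigenfunctions of $\Delta$. Since $\bar\lambda\in H^s$,
$$\|e_l\|_0\le C\big(N^{1/2}\|e_l\|_{-1/2}+N^{-1}\|\lambda^l\|_1+N^{-s}\big).$$
Choose $N=\varepsilon T_l$ and insert (C.2) and (C.4). This yields
$$T_l^s\|e_l\|_0\le C\varepsilon^{1/2}A+C_\varepsilon(1+A^\vartheta).$$
The estimate applies to all $l\le l_1$ beyond an index that does not depend on $l_1$. For the remaining indices it holds after enlarging $C_\varepsilon$.

Fix $\varepsilon$ with $C\varepsilon^{1/2}\le1/2$ and take the maximum over $l\le l_1$. As $\vartheta<1$, we obtain a bound for $A$ that is independent of $l_1$. Together with (C.4), this proves the theorem.

Finally, (C.2) and a splitting at $N=T_l$ give the two bounds used in Section 5. For large $l$,
$$\|\lambda^l\|_1\le CT_l^{1-s},\qquad\|e_l\|_s\le C\big(T_l^s\|e_l\|_0+T_l^{s-1}\|\lambda^l\|_1+\|\bar\lambda\|_s\big)\le C.\tag{C.5}$$
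∎
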